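\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}

\title{The critical mini-batch size of the SIHT algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mini-batch Stochastic Iterative Hard Thresholding (SIHT) algorithm keeps nothing between steps except a sparse vector. Its recovery guarantees need mini-batches large enough for one gradient to reveal the missing coordinates. We determine what happens with smaller mini-batches, for $k$-sparse linear regression with standard Gaussian features in dimension $n$. First, for $k$ up to a power of $n$, the unmodified algorithm with a constant step-size succeeds with any fixed mini-batch size, even one. Without label noise, its iterates converge linearly to the global minimizer with probability one. Second, we find the exact cost of a small mini-batch. For noise level $\nu$ and accuracy $\eps$ there is a critical size $b^*=2k(1+\nu^2/\eps^2)\log(n/k)$. With mini-batches of size $\beta b^*$, $\beta<1$, the algorithm uses $b^*(n/k)^{(1-\sqrt\beta)^2+o(1)}$ samples. Third, with label noise this exponent is optimal among gradient methods that query sparse points and have comparable memory. When $\eps/\nu\to0$, it is optimal among all algorithms with comparable memory.
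\end{abstract}

\section{Introduction}

This paper is about the stochastic sparse optimization problem
\begin{equation}
(\text{P}):\quad
\begin{array}{l}
\min f(\x):=\frac12\,\E\big(y-\langle\av,\x\rangle\big)^2\\
\text{s.t. }\x\in C_s:=\{\x\in\mathbb R^n:\|\x\|_0\le s\},
\end{array}
\end{equation}
where $\av$ is standard Gaussian and $y$ equals $\langle\av,\x^*\rangle$ plus Gaussian noise of variance $\nu^2$. The unknown vector $\x^*$ has at most $k<s$ nonzero entries. The simplest method for Problem (P) is Algorithm \ref{alg}, which takes a mini-batch gradient step and keeps the $s$ largest entries.

Damadi and Shen \cite{DS} asked for guarantees for this algorithm when the mini-batch size is fixed in advance, as it is in practice. For finite sums they state that the objective values converge with probability one, under a growth condition and a lower bound on the mini-batch size. Their result gives no rate and does not identify the limit. The growth condition also fails for Problem (P): outside the supports of $\x$ and $\x^*$, the gradient of $f$ vanishes and the sample gradients do not. So three questions remain. How small can the mini-batch be if the algorithm is to find the minimizer? What does a small mini-batch cost? Could another method with the same memory do better?

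The difficulty is that thresholding forgets. Stochastic gradient descent averages its noise over many steps, but SIHT erases every coordinate outside the current support after each step. With a small mini-batch, nearly every coordinate that enters the support is a false one.

We show that the algorithm succeeds nevertheless, because its spare coordinates carry out a random search. False coordinates wander near zero and are replaced. Occasionally a true coordinate enters and climbs above the noise, and then it stays. We compute the rate of this search and prove that it cannot be improved.

\subsection*{Summary of Contributions}
\begin{itemize}
\item We prove global convergence of Algorithm \ref{alg} with a constant step-size and a fixed mini-batch size $b$, down to $b=1$ (Theorem \ref{thm:upper}). One spare coordinate, $s=k+1$, is enough. When $\nu=0$, the iterates converge linearly to $\x^*$ with probability one (Theorem \ref{thm:as}).
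\item We find the dependence on the mini-batch size (Corollary \ref{cor}). If $s=2k$ and $b/b^*\to\beta$, then accuracy $\eps$ is reached with
\begin{equation}\label{eq:law}
b^*\Big(\frac nk\Big)^{(1-\sqrt\beta)_+^2+o(1)}\ \text{samples},\qquad b^*=2k\Big(1+\frac{\nu^2}{\eps^2}\Big)\log\frac nk .
\end{equation}
A quarter of the critical size thus costs a factor $(n/k)^{1/4}$, and $b=1$ costs a factor $n/k$.
\item We prove a matching lower bound for noisy labels (Theorem \ref{thm:lower}). It covers every gradient method that queries sparse points and keeps $kn^{o(1)}$ bits between steps. When $\eps/\nu\to0$, it also covers methods that do arbitrary computations on each raw mini-batch.
\end{itemize}

\begin{algorithm}[t]
\caption{Mini-batch SIHT}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\x^0\in C_s$, a step-size $\gamma>0$, and a mini-batch size $b\ge1$.
\FOR{$t=0,1,\dots$}
\STATE Draw $b$ fresh samples $(\av_i,y_i)$ and put $\mathcal G(\x^t)=\frac1b\sum_{i=1}^b(\langle\av_i,\x^t\rangle-y_i)\av_i$.
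\STATE $\uu^t=\x^t-\gamma\mathcal G(\x^t)$ and $\x^{t+1}=H_s(\uu^t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Related work}

Deterministic IHT is analyzed in \cite{BD,JTK}, and the StoIHT algorithm of \cite{NNW} is its first stochastic version. The SVRG-HT algorithm \cite{SL} controls the noise with full gradients, and the HSG-HT algorithm \cite{ZYF} uses growing mini-batches. These analyses show that each step or stage contracts the error, which requires accurate gradient estimates. They do not describe the regime $b<b^*$ of Problem (P), where the number of steps is a power of $n/k$. Later work \cite{AS,LMW} studies how $s/k$ must depend on the condition number. That is a separate question, since our objective has condition number one.

Stochastic methods based on $\ell_1$ regularization \cite{ANW} need only logarithmically many samples in $n$ at mini-batch size one, but they store a dense vector. For single samples and $M$ bits of memory, Steinhardt and Duchi \cite{SD} show that the sample size scales as $kn/M$, apart from logarithms and the dependence on the accuracy. Their upper bound uses a sketching algorithm. Related lower bounds appear in \cite{Sh,BGMNW,GHPS}. Our lower bound borrows the comparison with a reference distribution from Shamir's hide-and-seek problem \cite{Sh}, and the use of Hellinger distance from \cite{BGMNW}. We truncate the likelihood ratio of a whole mini-batch at the level that gives the exact exponent.

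The function $(1-\sqrt\beta)^2$ is familiar from sparse signal detection \cite{DJ}. Amiraz, Krauthgamer and Nadler \cite{AKN} obtain it as the exponent of a sufficient number of machines in a voting scheme for sparse normal means. The order $2k\log n$ is the classical threshold for the Lasso \cite{W}. Replacing weights when they reach zero is the idea behind Deep Rewiring \cite{BKML}, which injects noise on purpose. We are not aware of an earlier proof that SIHT itself recovers $\x^*$ from mini-batches far below the critical size, or of an earlier trade-off of the form (\ref{eq:law}) with matching bounds.

\section{Definitions}

Throughout, $\|\cdot\|$ is the Euclidean norm, $L=\log n$, and $n$ exceeds an absolute constant. The letters $C,c$ denote positive absolute constants that may change from line to line. The samples are independent, and the label noise is independent of $\av$. By changing signs of coordinates, we assume $\x^*\ge0$.

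\begin{definition}[The HT operator]
$H_s(\uu)$ keeps $s$ entries of $\uu$ of largest magnitude and sets the others to zero, with ties broken arbitrarily. A coordinate $l$ is \emph{true} if $x^*_l\neq0$ and \emph{null} otherwise. It is \emph{present} if $x_l\ne0$ and \emph{absent} otherwise. In one step, a present coordinate may be \emph{dropped} and an absent one may \emph{enter}.
\end{definition}

The following facts are immediate, and we use them without further mention.

\begin{claim}
A coordinate $j$ is kept if fewer than $s$ other coordinates satisfy $|u_l|\ge|u_j|$. In particular, a true coordinate is kept if it exceeds all null ones in magnitude. If $\|\x\|_0=\|H_s(\uu)\|_0=s$, then as many coordinates enter as are dropped, and each entering one is at least as large as each dropped one.
\end{claim}

\begin{definition}[Admissible parameters]
For an accuracy $\eps>0$, put $k_\eps=k(1+\nu^2/\eps^2)$ and $b^*=2k_\eps\log(n/k)$. If $\nu=0$, we also allow $\eps=0$, with $k_\eps=k$. Let $d=s-k$. The parameters are \emph{admissible} if $k,d\ge1$, $1\le b\le n^{10}$, and
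\begin{equation}\label{eq:adm}
\frac{L^8s^2}{dn}\le\gamma\le\frac1{L^8}\min\Big\{1,\frac{bk}{sk_\eps}\Big\}.
\end{equation}
\end{definition}

For $b=1$, $\nu=0$ and $s=2k$, an admissible step-size exists whenever $k\le\sqrt n/(3L^8)$. We have not optimized the powers of $L$.

\begin{definition}[Methods with limited memory]
An \emph{$M$-bit method} keeps a state of $M$ bits between steps. It computes the next state from the current state and a fresh mini-batch by an arbitrary rule, which may be randomized and may depend on $t$. Its output is a function of its last state. It is \emph{first-order} if it sees the mini-batch only through $\mathcal G(\x)$, at a query point $\x\in C_M$ determined by its state.
\end{definition}

\section{Results}

The results come in three parts. The first describes a single mini-batch gradient. The second follows a true coordinate through the thresholding steps and ends with the convergence theorems. The third gives the lower bound. All proofs are in the Appendix.

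\subsection{Stochastic results for the mini-batch gradient}

At a point $\x$, write $\e=\x^*-\x$, $\rho^2=\|\e\|^2+\nu^2$, $\vv=\e/\rho$ and $\uu=\x-\gamma\mathcal G(\x)$. If $\rho=0$ the algorithm stays at $\x^*$, so we assume $\rho>0$.

\begin{lemma}\label{lem:rep}
There are independent $\chi\ge0$ and $\w$, with $\chi^2$ chi-square with $b$ degrees of freedom and $\w\sim\mathcal N(0,I-\vv\vv^\top)$, such that
\[
\uu=\x+\frac{\gamma\rho\chi}{b}\,\boldsymbol\xi,\qquad \boldsymbol\xi=\chi\vv+\w .
\]
\end{lemma}

For absent null coordinates, the $\xi_l$ are therefore independent standard Gaussians, independent of everything else. It follows that for admissible parameters $\|\x^t\|_0=s$ for all $t\ge1$, with probability one.

The next lemma gives the probability that one coordinate gains an advantage $\theta$ over the others. It stays useful when that coordinate carries almost all of the error.

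\begin{lemma}\label{lem:boost}
Let $0\le v_j<1$, $\theta\ge0$ and $0\le\omega\le11$. Put
\[
I(\theta)=\theta^2/2+\min\{v_j^2\theta^2/2,\ \theta v_j\sqrt b\}.
\]
There is an event $\mathcal B(\theta,\omega)$ of probability at least $e^{-I(\theta)-C(1+\theta)}$ on which
\[
\omega\le\chi-\sqrt b\le\omega+\theta+1,\qquad \xi_j\ge v_j\sqrt b+\theta,\qquad |\xi_l|\le|v_l|\sqrt b+\omega+2+|g_l|\quad(l\neq j).
\]
Here the $g_l$ are centered Gaussians of variance at most one, jointly independent of the event.
\end{lemma}

From here through Theorem \ref{thm:as}, the parameters are admissible. We reduce the error one scale at a time. Fix a scale $D>0$ with $D\ge\eps$, and set
\[
\bar\rho=\sqrt{D^2+\nu^2},\qquad \sigma=\gamma\bar\rho/\sqrt b,\qquad \kappa=\rho/\bar\rho,\qquad R=L/\sqrt\gamma,\qquad \lambda=L^{3/5}.
\]
The unit $\sigma$ is the size of the noise in one coordinate in one step. By (\ref{eq:adm}),
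\begin{equation}\label{eq:sizes}
L^5\le R\le\sqrt n,\qquad \gamma R\le L^{-3},\qquad R\sigma\sqrt s\le D/L^3,\qquad s/n\le L^{-16}.
\end{equation}
Write $X=\x/\sigma$, $U=\uu/\sigma$, $X^*=\x^*/\sigma$ and $\mu_l=\gamma X_l^*$. A prime, as in $X'$, denotes the next iterate. Lemma \ref{lem:rep} becomes
\begin{equation}\label{eq:step}
U=X+\frac{\kappa\chi}{\sqrt b}\boldsymbol\xi=X+\delta+N,\qquad
\delta=\gamma(X^*-X)=\kappa\sqrt b\,\vv,\qquad
N=\frac{\kappa}{\sqrt b}\big((\chi^2-b)\vv+\chi\w\big).
\end{equation}
Thus $\delta$ is the drift and $N$ is the noise. Let $N_*=\max_l|N_l|$.

\begin{lemma}\label{lem:noise}
Suppose $\kappa\le2$.
\begin{enumerate}
\item[(a)] $\E N_l=0$ and $\E e^{|N_l|/C}\le2$.
\item[(b)] If $\kappa\ge1/2$, then $\PP(N_l\ge c)\ge c$ and $\PP(N_l\le-c)\ge c$.
\item[(c)] $\E[N_*^2\ind\{N_*\ge z\}]\le z^{-20}$ for all $z\ge\lambda/4$.
\end{enumerate}
\end{lemma}

\subsection{Stochastic results for the thresholded sequence}

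Call $\x\in C_s$ \emph{$D$-regular} if $\|\e\|\le D$ and $\operatorname{dist}(X_l,[0,X_l^*])\le R$ for all $l$. We first show that the algorithm loses almost no progress, even over very long waits.

\begin{lemma}\label{lem:stable}
Let $\x^0$ be $D$-regular. With probability at least $1-e^{-cL^2}$, the following hold for all $0\le t_0\le t\le n^{10}$ and all $l$.
\begin{enumerate}
\item[(a)] $\operatorname{dist}(X^t_l,[0,X_l^*])\le(1-\gamma)^tR+R/4$.
\item[(b)] If $X_l^{t_0}\ge5R$, then $|X_l^t-X_l^*|\le(1-\gamma)^{t-t_0}|X_l^{t_0}-X_l^*|+R/4$.
\item[(c)] $\|\e^t\|\le\|\e^{t_0}\|+D/(2L)$.
\item[(d)] If $\mu_l\ge8R$, then $X_l^1\ge5R$.
\end{enumerate}
\end{lemma}

Call $j$ \emph{large} if $x_j^*\ge(1-2/L)D/\sqrt k$. A large coordinate satisfies
\begin{equation}\label{eq:large}
X_j^*\ge RL^3/2,\qquad \mu_j\ge(1-2/L)\sqrt{b/k_\eps}.
\end{equation}
By Lemma \ref{lem:stable}(b), it is enough to bring each large coordinate to the level $5R$ once. We treat them in decreasing order of $\lceil\mu_j\rceil$. Fix a large $j$ with $m:=\lceil\mu_j\rceil\le\lceil8R\rceil$. Call a state \emph{active} for $j$ if
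\begin{enumerate}
\item[(i)] $\|\x\|_0=s$ and $\operatorname{dist}(X_l,[0,X_l^*])\le2R$ for all $l$;
\item[(ii)] $(1-1/L)D\le\|\e\|\le(1+1/L)D$;
\item[(iii)] $X_l\ge5R$ whenever $\mu_l>m$;
\item[(iv)] $X_j<5R$.
\end{enumerate}
Put $\bar z=m+\lambda$. Above this level a coordinate is rarely dropped. A \emph{vacancy} is a present null coordinate with $|X_l|\le\bar z$, and $V_t$ is the number of vacancies at time $t$. The next lemma shows that $X_j$ crosses $\bar z$ only a limited number of times, and that vacancies keep appearing.

\begin{lemma}\label{lem:occ}
Start from an active state. Let $\tau$ be the smaller of $n^{10}$ and the first time at which the state is not active. Then
\begin{enumerate}
\item[(a)] $\E\,\#\{t<\tau:X_j^t\le\bar z<X_j^{t+1}\}\le CRL$;
\item[(b)] $\E\,\#\{t<\tau:X_j^t\notin[0,\bar z]\}\le CR^2L+7L^2R(s/n)\E\tau$;
\item[(c)] $\E\sum_{t<\tau}V_t\ge cd\,\E\tau/(RL^3)-CsR$.
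\end{enumerate}
\end{lemma}

The central estimate turns vacancies into chances for $j$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\min\bigg\{\log\frac ns,\ \Big(\sqrt{\log\tfrac ns}-\sqrt{\tfrac b{2k_\eps}}\Big)_+^2+\frac{5L}{\sqrt{k_\eps}}\bigg\}.
\end{equation}
Let $p_m=e^{-\Gamma}$ if $m<3\sqrt L$, and $p_m=1$ otherwise.

\begin{lemma}\label{lem:entry}
Start from an active state with $0\le X_j\le\bar z$ and $V\ge1$ vacancies. With probability at least
\[
e^{-CL^{2/3}}\,\frac Vs\,\min\Big\{\frac Vs,\ p_m\Big\},
\]
within $3\lambda$ steps either $X_j$ exceeds $\bar z$ or the state ceases to be active.
\end{lemma}

Comparing the number of chances with the number of crossings bounds the waiting time.

\begin{lemma}\label{lem:hit}
From any active state, with probability at least $1-2^{-L^2}$, the state ceases to be active within
\[
T_m=\big\lceil e^{CL^{2/3}}(s/d)^2R^2(R+1/p_m)\big\rceil
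\]
steps.
\end{lemma}

Summing over $m$ and over the scales gives the convergence theorem. It needs no assumption on the sizes of the nonzero entries of $\x^*$.

\begin{theorem}\label{thm:upper}
Let the parameters be admissible, let $\Gamma$ be given by (\ref{eq:Gamma}), and put
\[
T=\bigg\lceil e^{CL^{2/3}}\Big(\frac s{s-k}\Big)^2\frac1\gamma\Big(\frac1\gamma+e^\Gamma\Big)\bigg\rceil\le n^4 .
\]
For every $\x^*\in C_k$ and $\x^0\in C_s$, with probability at least $1-n^{-20}$, Algorithm \ref{alg} satisfies
\[
\|\x^t-\x^*\|\le\max\{\eps,\ \|\x^0-\x^*\|/n\}\qquad\text{for all }T\le t\le n^{10}.
\]
\end{theorem}

The theorem holds from every starting point, so the algorithm also recovers from its rare failures.

\begin{theorem}\label{thm:as}
Let $\nu=0$ and let the parameters be admissible. For every $\x^*\in C_k$ and $\x^0\in C_s$, with probability one,
\[
\limsup_{t\to\infty}\frac1t\log\|\x^t-\x^*\|\le-\frac1T .
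\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:upper} applies to one pass over a finite sum of independent samples. It also applies at time $T$ to the sampling rule of \cite{DS} on $N_0$ independent samples, with additional failure probability $(bT)^2/N_0$. This quantity bounds the chance that a sample is used twice.
\end{remark}

\subsection{A lower bound for methods with limited memory}

A short message about many independent variables says little about most of them. We need a form of this principle that allows large likelihood ratios.

\begin{lemma}\label{lem:info}
Under $\PP_0$, let finitely many variables $Z_j$ be conditionally independent given $\Theta$. Let $\PP_j$ have density $\Lambda_j=\Lambda(\Theta,Z_j)$ with respect to $\PP_0$, where $\E_0[\Lambda_j\mid\Theta]=1$. Let $\Pi$ be an $M$-bit function of all these variables. Let $\mathfrak h_j$ be the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ between the laws of $\Pi$ under $\PP_0$ and $\PP_j$. Then, for every $B>0$,
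\[
\sum_j\mathfrak h_j\le3BM+6\sum_j\PP_j(\Lambda_j>B).
\]
\end{lemma}

Balancing the two terms gives the same exponent as the upper bound. In the next two statements, all parameters may depend on $n$, and $n\to\infty$.

\begin{theorem}\label{thm:lower}
Suppose that $n/k\to\infty$, $k_\eps\to\infty$, $b/b^*\to\beta\in[0,1)$ and $M\le k(n/k)^{o(1)}$. Suppose that $\eps,\nu>0$ and that $\eps/\nu$ is bounded. Consider an $M$-bit method whose output $\hat\x$ after $T$ steps satisfies $\PP(\|\hat\x-\x^*\|\le\eps)\ge1/2$ for every $\x^*\in C_k$ with $\|\x^*\|\le2\eps$. If the method is first-order, or if $\eps/\nu\to0$, or if $\beta=0$, then
\[
bT\ge b^*(n/k)^{(1-\sqrt\beta)^2-o(1)} .
\]
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $k_\eps\to\infty$, $k_\eps\le n^9$, $b/b^*\to\beta\in[0,\infty)$, and $k\max\{1,k_\eps/b\}\le n^{1-\eta}$ for a fixed $\eta>0$. Run Algorithm \ref{alg} with $s=2k$, $\x^0=0$ and the largest admissible step-size. For every $\x^*\in C_k$ with $\|\x^*\|\le n\eps$, it reaches accuracy $\eps$ with probability $1-o(1)$ using
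\[
b^*(n/k)^{(1-\sqrt\beta)_+^2+o(1)}
\]
samples. If $\nu>0$ and $\eps/\nu$ is bounded, the same holds with the iterates rounded to $O(k\log n)$ bits. In that case, for $\beta<1$, no first-order method with $kn^{o(1)}$ bits has a smaller exponent. If moreover $\eps/\nu\to0$, no method with $kn^{o(1)}$ bits has a smaller exponent.
\end{corollary}

\section{Conclusion}

For sparse regression with Gaussian features, SIHT needs neither large nor growing mini-batches to find the minimizer. Below the critical size $b^*$ it pays a factor $(n/k)^{(1-\sqrt\beta)^2+o(1)}$ in samples, and with noisy labels its small memory makes this factor unavoidable. Our proofs use isotropic Gaussian features and fresh samples, and they determine exponents only. Correlated features, repeated passes over a small data set, and a lower bound without label noise are not treated here.

\begin{thebibliography}{99}\small
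\bibitem{ANW} A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. NeurIPS, 2012.
\bibitem{AKN} C. Amiraz, R. Krauthgamer, B. Nadler. Distributed sparse normal means estimation with sublinear communication. Information and Inference, 2022.
\bibitem{AS} K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. ICML, 2022.
\bibitem{BKML} G. Bellec, D. Kappel, W. Maass, R. Legenstein. Deep Rewiring: Training very sparse deep networks. ICLR, 2018.
\bibitem{BD} T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. Applied and Computational Harmonic Analysis, 2009.
\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
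\bibitem{DS} S. Damadi, J. Shen. Convergence of the mini-batch SIHT algorithm. arXiv preprint, 2022.
\bibitem{DJ} D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. Annals of Statistics, 2004.
\bibitem{GHPS} S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
\bibitem{JTK} P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NeurIPS, 2014.
\bibitem{LMW} H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem{NNW} N. Nguyen, D. Needell, T. Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. IEEE Transactions on Information Theory, 2017.
\bibitem{Sh} O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
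\bibitem{SL} J. Shen, P. Li. A tight bound of hard thresholding. Journal of Machine Learning Research, 2018.
\bibitem{SD} J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. COLT, 2015.
\bibitem{W} M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Transactions on Information Theory, 2009.
\bibitem{ZYF} P. Zhou, X. Yuan, J. Feng. Efficient stochastic gradient hard thresholding. NeurIPS, 2018.
\end{thebibliography}

\appendix
\section{Proofs for the mini-batch gradient}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
The residuals $r_i=y_i-\langle\av_i,\x\rangle$ are independent $\mathcal N(0,\rho^2)$ variables, and $\E[r_i\av_i]=\e$. Hence $\av_i=\vv r_i/\rho+\w_i$, where the $\w_i\sim\mathcal N(0,I-\vv\vv^\top)$ are independent of each other and of $\mathbf r$. Take $\chi=\|\mathbf r\|/\rho$ and $\w=\sum_ir_i\w_i/\|\mathbf r\|$. Then $\sum_ir_i\av_i=\rho\chi(\chi\vv+\w)$.
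\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:boost}]
Write $v=v_j$ and $w_j=\sqrt{1-v^2}\,g$, with $g$ standard Gaussian. Define $\mathcal B(\theta,\omega)$ by
\[
\chi\in\sqrt b+\omega+v\theta+[0,1],\qquad g\in\sqrt{1-v^2}\,\theta+[0,1].
\]
The bounds on $\chi$ and $\xi_j$ follow at once. For $l\ne j$, Gaussian regression gives
\[
\xi_l=v_l\chi-\frac{v_lv}{\sqrt{1-v^2}}\,g+g_l,
\]
with $(g_l)$ independent of $(\chi,g)$. On the event, the two terms containing $\theta$ cancel. Since $|v_l|\le\sqrt{1-v^2}$, the bound on $\xi_l$ follows.

The density $p$ of $\chi$ is proportional to $z^{b-1}e^{-z^2/2}$, and $p(\sqrt b)\ge c$ by Stirling's formula. For $z\ge0$,
\[
\log\frac{p(\sqrt b+z)}{p(\sqrt b)}=(b-1)\log\Big(1+\frac z{\sqrt b}\Big)-z\sqrt b-\frac{z^2}2\ge-\frac{z^2}2-\min\Big\{\frac{z^2}2,z\sqrt b\Big\}-z .
\]
The derivative of the right side is at most $2z+1$ in absolute value. So the condition on $\chi$ has probability at least $\exp(-v^2\theta^2/2-\min\{v^2\theta^2/2,\theta v\sqrt b\}-C(1+\theta))$. The independent condition on $g$ has probability at least $\exp(-(1-v^2)\theta^2/2-C(1+\theta))$.
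\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Let $A=|\chi-\sqrt b|$. It has Gaussian tails uniformly in $b$, and
\[
|N_l|\le2A(2+A)+2(1+A)|w_l|.
\]
Together with $\E\chi^2=b$, this gives (a).

For (b), we have $\E N_l^2=\kappa^2(1+v_l^2)\ge1/4$ and $\E N_l^4\le C$. So $\E|N_l|\ge c$ by H\"older's inequality. The positive and negative parts of $N_l$ have equal means, and the Paley--Zygmund inequality applies to each.

For (c), let $z\ge\lambda/4$. If $A\le z^{1/20}$ and $\max_l|w_l|\le z^{9/10}$, then $N_*<z$. Since $z^{9/5}\ge cL^{1.08}$,
\[
\PP(N_*\ge z)\le Ce^{-cz^{1/10}}+2ne^{-z^{9/5}/2}\le e^{-z^{1/11}}.
\]
Integrating this tail proves (c).
\end{proof}

\section{Proofs for the thresholded sequence}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Consider the sums
\[
\sum_{i=t_0}^{t-1}(1-\gamma)^{t-1-i}N_l^i\,\ind\{\kappa_i\le2\}.
\]
The weights are at most one, and their squares add up to at most $1/\gamma$. By Lemma \ref{lem:noise}(a) and Bernstein's inequality for martingales, such a sum exceeds $R/4$ in magnitude with probability at most $2e^{-c\min\{\gamma R^2,R\}}\le2e^{-cL^2}$. By a union bound, we may assume that none does. We argue by induction on $t$. Part (c) at earlier times gives $\kappa_i\le2$ for $i<t$.

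If $l$ is kept at all steps $t_0,\dots,t-2$, then (\ref{eq:step}) gives
\begin{equation}\label{eq:unroll}
\big|U_l^{t-1}-X_l^*-(1-\gamma)^{t-t_0}(X_l^{t_0}-X_l^*)\big|\le R/4 .
\end{equation}
Take for $t_0$ the last time before $t$ at which $X_l=0$, or $t_0=0$ if there is none. This proves the bound in (a) for $U_l^{t-1}$, and hence for $X_l^t\in\{0,U_l^{t-1}\}$. In particular, null coordinates satisfy $|U_l|\le5R/4$.

If $X_l^{t_0}\ge5R$, then $X_l^*\ge3R$ by (a). So (\ref{eq:unroll}) gives $U_l\ge11R/4$ at each later step, and $l$ is always kept. This proves (b). For (d), note that $U_l^0\ge-R+8R-R/4$.

Finally, $|X_l^t-X_l^*|\le|X_l^{t_0}-X_l^*|+7R$ for every $l$. This follows from (b) if $X_l^{t_0}\ge5R$, and from $|X_l^t-X_l^*|\le X_l^*+5R/4$ otherwise. As $\e^t$ has at most $2s$ nonzero entries, $\|\e^t\|\le\|\e^{t_0}\|+7R\sigma\sqrt{2s}$. Now (\ref{eq:sizes}) gives (c).
\end{proof}

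The next two proofs use some facts about an active state. By (\ref{eq:sizes}) and (\ref{eq:large}),
\begin{equation}\label{eq:active}
|\kappa-1|\le1/L,\qquad \max\{(1-1/L)\mu_j,\ m-2,\ 2/R\}\le\delta_j\le m+1 .
\end{equation}
At least $d$ null coordinates are present, so $v_j<1$. By (iii), an absent coordinate has $\delta_l=\mu_l\in[0,m]$. Therefore
\begin{equation}\label{eq:drop}
\text{a present coordinate $l$ is dropped only if }|U_l|\le m+N_* .
\end{equation}
We also have
\begin{equation}\label{eq:neg}
\PP(X_j'<0)\le2s/n\qquad\text{if }X_j\ge0 .
\end{equation}
Indeed, $U_j<0$ implies $|U_j|\le\kappa\chi|w_j|/\sqrt b$. If $j$ is then kept, fewer than $s$ absent null coordinates have $|w_l|>|w_j|$. There are at least $n-2s$ absent null coordinates, and $w_j$ is independent of them with variance at most one. So the probability is at most $s/(n-2s)$.

\begin{proof}[Proof of Lemma \ref{lem:occ}]
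We bound the expected one-step change of three functions from an active state, and sum up to time $\tau$.

\emph{Positive values of $X_j$.} Let $\phi(z)=\int_0^{z_+}\log(1+u)\,du$ and $F(z)=\phi(z-\bar z+1)$. The function $F$ is nonnegative, nondecreasing and convex. Suppose $X_j>\bar z-1$. We have $\delta_j\ge0$, and $F''\ge1/(X_j-\bar z+3)$ on $[X_j,X_j+1]$. So Lemma \ref{lem:noise}(a,b) gives
\[
\E F(U_j)\ge\E F(X_j+N_j)\ge F(X_j)+\frac c{X_j-\bar z+3}.
\]
If $j$ is dropped, then (\ref{eq:drop}) gives $N_*\ge(X_j-m)/2$ and $F(U_j)\le N_*^2$. By Lemma \ref{lem:noise}(c), the expected loss from dropping is at most $((X_j-m)/2)^{-20}$, which is less than half of the gain.

If $X_j\le\bar z-1$, then $F(X_j)=0$ and $\E F(X_j')\ge\phi(1)\PP(X_j'>\bar z)$. In all cases,
\[
\E F(X_j')-F(X_j)\ge c\,\ind\{X_j\le\bar z\}\,\PP(X_j'>\bar z)+\frac cR\,\ind\{X_j>\bar z\}.
\]
Now $X_j^\tau\le14R+\max_{t<\tau}N_*^t$. The maximum has second moment at most $CL^2$ by Lemma \ref{lem:noise}(a). Hence $\E F(X_j^\tau)\le CRL$. This proves (a), and bounds the expected time spent above $\bar z$ by $CR^2L$.

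\emph{Negative values of $X_j$.} Let $F_-(z)=(2L^2-z)\ind\{z<0\}$. If $X_j<0$, then (\ref{eq:active}) gives
\[
F_-(X_j')\le F_-(X_j)-2/R-N_j+(N_j-L^2)_+ ,
\]
so the expected change is at most $-1/R$. If $X_j\ge0$, then $F_-(X_j')\le3L^2\ind\{X_j'<0\}+(|N_j|-L^2)_+$. By (\ref{eq:neg}), the expected change is then at most $7L^2s/n$. Since $F_-\ge0$ and $F_-(X_j^0)\le4R$, the expected time spent below zero is at most $4R^2+7L^2R(s/n)\E\tau$. This completes (b).

\emph{Vacancies.} Let $\psi(z)=\int_0^{z_+}(2L-\log(1+u))_+\,du$. It is nondecreasing and $2L$-Lipschitz. It is concave on $[0,\infty)$, with $\psi''(z)=-1/(1+z)$ for $0<z<n$. Define
\[
\Psi=\sum_{l\text{ null and present}}\big(\psi(|X_l|-m)-\psi(L^2)\big).
\]
Each term is at least $-2L^3$. Every null coordinate satisfies $|U_l|\le|X_l|+|N_l|$. We consider three kinds of null coordinates.

An absent one adds at most $2L(|N_l|-L^2)_+$. The expected total from these is at most $e^{-cL^2}$.

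A vacancy adds at most $2L^3+2L|N_l|$, which has expectation at most $CL^3$.

Now let $z:=|X_l|-m>\lambda$, and by symmetry take $X_l>0$. If $N_*\le z/3$, then $l$ is kept by (\ref{eq:drop}), and $0<U_l\le X_l+N_l$. Its term then changes by at most
\[
\psi'(z)N_l-\frac{c}{1+z}\ind\{N_l\le-c\}.
\]
If $N_*>z/3$, the change exceeds this expression by at most $3L^3+4LN_*$. By Lemma \ref{lem:noise}, the expected change is at most $-c/(1+z)+CL^3z^{-20}$. This is at most $-c/R$, because $\lambda<z\le2R$.

Altogether, the expected change of $\Psi$ is at most $-cd/R+CL^3V_t$. Since $\Psi_0\le4sLR$ and $\Psi_\tau\ge-2sL^3$, part (c) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entry}]
Put
\[
V_*=Ve^{-L^{2/3}},\quad h=\sqrt{2\log(n/V_*)},\quad h_1=\sqrt{2\log(s/V_*)},\quad \underline z=\max\{h,m+h_1\}+1 .
\]
Then $h_1^2\le h^2\le5L/2$, so multiplying $h$ or $h_1$ by $\kappa$ changes it by $o(1)$. A centered Gaussian of variance at most one exceeds $h$ in magnitude with probability at most $V_*/n$. It exceeds $h_1$ in magnitude with probability at most $V_*/s$.

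We prescribe a sequence of at most $3\lambda$ steps, and stop as soon as the conclusion holds. So each step starts from an active state with $X_j\le\bar z$. Every count that we track shrinks by at most a constant factor per step. As $\lambda=o(L^{2/3})$, each count stays above $e^{L^{2/3}/2}V_*$. By Markov's inequality, a set of expected size at most $2V_*$ is smaller than any fixed fraction of the current count, with probability $1-o(1)$.

\emph{Stage 1: lowering the vacancies.} Suppose that $X_j\ge0$ and that $A$ present null coordinates have $|X_l|\le z$. Initially $A=V$ and $z=\bar z$. If at least half of them have $|X_l|\le\underline z+2$, go to Stage 2.

Otherwise, condition on any value of $\chi$ with $1/2\le\chi^2/b\le1$. This range has probability at least $c$. A null coordinate has $|\delta_l|,|v_l|=o(1)$. So each one with $\underline z+2<|X_l|\le z$ lands in $\underline z<|U_l|\le z-1$ with probability at least $c$. Call those that do \emph{marked}. The marked fraction is at most one and has mean at least $c$. Hence at least $cA$ coordinates are marked with probability at least $c$.

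An absent coordinate has $|U_l|\le\mu_l+\kappa|w_l|$. So the expected number of absent coordinates with $|U_l|>\underline z$ is at most $2V_*$. If a marked coordinate is dropped, all entering coordinates are of this kind. Using (\ref{eq:neg}) as well, with probability at least $c$ half of the marked coordinates are kept and $X_j'\ge0$. We repeat with $z-1$ in place of $z$. Since $\underline z\ge m$, this stage takes at most $\lambda$ steps.

\emph{Stage 2: entry.} Now $X_j\ge0$, and $A$ present null coordinates have $|X_l|\le\underline z+2$. Let $\tilde\mu=v_j\sqrt b=\delta_j/\kappa$. Condition on $\mathcal B(\theta,11)$, where
\[
\theta=\max\{h-\tilde\mu,\ h_1\}+30 .
\]
Then $\xi_j\ge\max\{h,\tilde\mu+h_1\}+30$ and $U_j\ge\kappa\chi\xi_j/\sqrt b$. By Lemma \ref{lem:boost} and (\ref{eq:active}), we have $|U_l|<U_j$ in each of these cases:
\begin{itemize}
\item $l$ is absent and null, and $|g_l|\le h$;
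\item $l\ne j$ is absent and true, and $|g_l|\le h_1$;
\item $l$ is one of the $A$ low null coordinates, and $|g_l|\le3$.
\end{itemize}
In the last case we used $|\xi_l|\le17$, $\chi\ge\sqrt b$ and $\kappa(\xi_j-17)>\underline z+2$.

With conditional probability at least $1/2$, the third case covers at least $A/2$ coordinates, and at most $A/4$ absent coordinates other than $j$ fall outside the first two cases. Then at most $s-A/4$ coordinates $l\neq j$ have $|U_l|\ge U_j$, so $j$ is kept. The new state satisfies
\begin{equation}\label{eq:afterentry}
S:=s-\#\{l\neq j:|X_l|\ge X_j\}\ge A/4,\qquad X_j\ge\max\{m,\ (1+11/\sqrt b)(h+2)\}.
\end{equation}

\emph{Stage 3: climbing.} Exactly $S-1$ present coordinates have $|X_l|<X_j$. By (iii) and (iv), these and all absent coordinates have $|\delta_l|\le m+1\le\delta_j+3$. Condition on $\mathcal B(10,0)$, which has probability at least $c$. For all these coordinates, $|\xi_l|\le\xi_j-4+|g_l|$. Also $1\le\chi/\sqrt b\le1+11/\sqrt b$.

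So a present coordinate below $j$ stays below $j$ if $|g_l|\le3$. By (\ref{eq:afterentry}), an absent coordinate stays below $j$ if $|g_l|\le h$. With conditional probability at least $1/2$, at most $(S-1)/2$ present coordinates and at most $S/4$ absent ones overtake $j$. Then $j$ is kept, $X_j$ increases by more than one, and the new value of $S$ is at least $S/4$. After at most $\lambda+1$ such steps, $X_j>\bar z$.

\emph{The probability.} Since $\theta\le C\sqrt L$, the whole sequence has probability at least
\[
\exp\big(-CL^{2/3}-\max\{I(h_1),I(\theta_1)\}\big),\qquad\theta_1=(h-\tilde\mu)_+,
\]
where we bound the maximum uniformly over the state at Stage 2. First,
\[
I(h_1)\le h_1^2=2\log(s/V_*).
\]
If $\theta_1=0$ we are done. This is always the case when $m\ge3\sqrt L$. So assume $\theta_1>0$. We have
\begin{equation}\label{eq:I1}
I(\theta_1)\le\theta_1^2/2+\theta_1\tilde\mu\le h^2/2=\log(n/s)+\log(s/V_*).
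\end{equation}
For the other term in $\Gamma$, put $\mu=\sqrt{b/k_\eps}$ and $\mu'=(1-4/L)\mu$. Then $\mu'\le\tilde\mu<h$ by (\ref{eq:large}) and (\ref{eq:active}), and
\[
I(\theta_1)-\tfrac12(h-\mu')^2\le\min\{v_j^2\theta_1^2/2,\ \theta_1\tilde\mu\}-\theta_1(\tilde\mu-\mu').
\]
If $b\le h^2$, the right side is at most $\theta_1\mu'\le h^2/\sqrt{k_\eps}$. If $\tilde\mu\le2\mu'$, then $v_j^2\le4/k_\eps$, and it is at most $2h^2/k_\eps$. In the remaining case, $v_j^2\theta_1^2/2=(\theta_1\tilde\mu)^2/(2b)\le\theta_1\tilde\mu/2$, and it is at most zero. So it is always at most $5L/\sqrt{k_\eps}$.

Replacing $(h-\mu')^2$ by $(h-\mu)_+^2$ costs at most a constant. With $h_0=\sqrt{2\log(n/s)}\le h$, we also have
\[
(h-\mu)_+^2-(h_0-\mu)_+^2\le h^2-h_0^2=2\log(s/V_*).
\]
Together with (\ref{eq:I1}), this gives $I(\theta_1)\le\Gamma+\log(s/V_*)+C$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hit}]
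Write the coefficient $cd/(RL^3)$ in Lemma \ref{lem:occ}(c) as $3\bar V$. Call a time $t<\tau$ \emph{useful} if $0\le X_j^t\le\bar z$ and $V_t\ge\bar V$. The lower bound in (\ref{eq:adm}) gives $7L^2Rs^2/n\le\bar V$. Since $V_t\le s$, Lemma \ref{lem:occ}(b,c) yields
\[
\E\sum_{t\text{ useful}}V_t\ge\bar V\,\E\tau-CsR^2L .
\]
By Lemma \ref{lem:entry}, a useful time is followed within $3\lambda$ steps by an upward crossing of $\bar z$ or by $\tau$, with conditional probability at least $e^{-CL^{2/3}}(V_t/s)\min\{\bar V/s,p_m\}$. Each crossing, and $\tau$ itself, is counted for at most $3\lambda$ times $t$. So Lemma \ref{lem:occ}(a) gives
\[
\E\sum_{t\text{ useful}}V_t\le e^{CL^{2/3}}sR\,(s/\bar V+1/p_m).
\]
The two bounds imply
\[
\E\tau\le e^{CL^{2/3}}(s/d)^2R^2(R+1/p_m)\le n^4 .
\]
By Markov's inequality, the state ceases to be active within twice the middle bound with probability at least $1/2$. This holds from every active state. Repeat it $\lceil L^2\rceil$ times and enlarge $C$.
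\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Each of $(s/d)^2$, $1/\gamma$ and $e^\Gamma$ is at most $n$, so $T\le n^4$. Let $W=\lceil L^2/\gamma\rceil$ and
\[
T_*=1+W+\sum_{m=1}^{\lceil8R\rceil}(T_m+W)\le e^{CL^{2/3}}(s/d)^2R^2(R^2+e^\Gamma).
\]
The inequality holds because $p_m=1$ for $m\ge3\sqrt L$.

\emph{One scale.} Start from a $D$-regular state. After $1+W$ steps, allot $T_m+W$ steps to each of $m=\lceil8R\rceil,\dots,1$ in turn. Outside an event of probability $e^{-cL^2}$, the conclusions of Lemma \ref{lem:stable} hold, and for no large $j$ does the state remain active during the first $T_m$ steps allotted to $m=\lceil\mu_j\rceil$.

Suppose that $\|\e^t\|\ge(1-1/L)D$ for all $t\le T_*$. Then (i) and (ii) hold for $1\le t\le T_*$. Once a large coordinate reaches $5R$, it satisfies $|X_l-X_l^*|\le R$ at all times at least $W$ steps later. This follows from Lemma \ref{lem:stable}(b) and $D/\sigma\le\sqrt b/\gamma\le n^6$. Call such a coordinate \emph{settled}.

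By Lemma \ref{lem:stable}(d), the large coordinates with $\mu_l\ge8R$ are settled at time $1+W$. Assume that all large coordinates with $\mu_l>m$ are settled, and let $j$ be large with $\lceil\mu_j\rceil=m$. Every $l$ with $\mu_l>m$ is then large, so (iii) holds from now on. The state can cease to be active only through $X_j\ge5R$. By induction, all large coordinates are settled at time $T_*$. Then
\[
\|\e^{T_*}\|\le(1-2/L)D+2R\sigma\sqrt{2s}<(1-1/L)D,
\]
a contradiction.

So the error falls below $(1-1/L)D$ by time $T_*$. By Lemma \ref{lem:stable}(a,c), for $T_*\le t\le n^{10}$ the state is $D'$-regular for every $D'\in[(1-1/(2L))D,\,D]$.

\emph{All scales.} Let $\eps'=\max\{\eps,\|\e^0\|/n\}$. We may assume $\eps'>0$, since otherwise $\nu=0$ and $\x^0=\x^*$. Let $D_0=\max\{\eps',\|\e^0\|\sqrt{b/\gamma}\}\le n^7\eps'$. At this scale $R\sigma\ge\|\e^0\|$, so $\x^0$ is $D_0$-regular. Apply the one-scale result successively with $D_{i+1}=\max\{\eps',(1-1/(2L))D_i\}$. The scale $\eps'$ is reached after at most $\lceil14L^2\rceil$ applications. One more application covers the remaining times up to $n^{10}$. The total failure probability is at most $CL^2e^{-cL^2}\le n^{-20}$.
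\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
Since $\x^*\in C_s$, we have $\|\e^{t+1}\|\le2\|\uu^t-\x^*\|\le e^{Y_t}\|\e^t\|$, where $Y_t=\log(2+2\chi\|\boldsymbol\xi\|/b)$. The conditional second moment of $Y_t$ is at most $CL^2$.

Divide time into epochs of length $T$, and let $S_i$ be the sum of the $Y_t$ over epoch $i$. Its conditional second moment is at most $CL^2T^2$. Put $Z_i=-L$ if the error shrinks by a factor of at least $n$ in that epoch, and $Z_i=S_i$ otherwise. Then $\log\|\e\|$ changes by at most $Z_i$ over the epoch. Theorem \ref{thm:upper} with $\eps=0$ and the Cauchy--Schwarz inequality give
\[
\E[Z_i\mid\text{past}]\le-L(1-n^{-20})+CLTn^{-10}\le-1 .
\]
The strong law for martingale differences with bounded variances gives $\limsup_i i^{-1}\log\|\e^{iT}\|\le-1$ with probability one. Within epoch $i$, the logarithm of the error grows by at most $S_i$. Finally, $S_i/i\to0$ by Chebyshev's inequality and the Borel--Cantelli lemma.
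\end{proof}

\section{Proofs for the lower bound}

\begin{proof}[Proof of Lemma \ref{lem:info}]
Fix $j$ and let $f_1=\E_0[\Lambda_j\mid\Theta,\Pi]$. Let $f_2$ and $f_3$ be the conditional expectations of $\Lambda_j\ind\{\Lambda_j\le B\}$ given $(\Theta,\Pi)$ and given $\Theta$, respectively. By data processing,
\[
\mathfrak h_j\le\E_0(\sqrt{f_1}-1)^2\le3\E_0(\sqrt{f_1}-\sqrt{f_2})^2+3\E_0(\sqrt{f_2}-\sqrt{f_3})^2+3\E_0(\sqrt{f_3}-1)^2 .
\]
The first and last expectations are at most $\E_0(f_1-f_2)=\E_0(1-f_3)=\PP_j(\Lambda_j>B)$.

Let $p$ and $q$ be the conditional laws of $Z_j$ given $(\Theta,\Pi)$ and given $\Theta$. The triangle inequality in $L^2$ gives
\[
(\sqrt{f_2}-\sqrt{f_3})^2\le B\int(\sqrt p-\sqrt q)^2\le B\,\mathrm{KL}(p\,\|\,q).
\]
The mean of this divergence is the mutual information between $Z_j$ and $\Pi$ given $\Theta$. By conditional independence, these mutual informations add up to at most the entropy of $\Pi$, which is at most $M$.
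\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\ell=\log(n/k)$. Fix $\beta'\in(\beta,1)$ and then a sufficiently small $\zeta>0$. Let $\x^*=\alpha\ind_{S^*}$, where $S^*$ is a uniformly random set of size $k$ and $\alpha^2=\eps^2/((1-\zeta)^3k)$. By averaging, we may take the method to be deterministic.

\emph{Reduction to one hidden coordinate.} Say that a first-order method \emph{names} the support of each of its queries. At the end, any method names the set $\{l:|\hat x_l|\ge\zeta\alpha\}$, provided that it has at most $2k/\zeta^2$ elements. If $\|\hat\x-\x^*\|\le\eps$, this set meets the size bound and contains at least $\zeta k$ elements of $S^*$.

Choose $J$ uniformly from $S^*$ and put $S=S^*\setminus\{J\}$. Halt the run as soon as a named set contains at least $\zeta k$ elements of $S$, without answering that query. On success, some named set of the original run contains at least $\zeta k$ elements of $S^*$. The first such set is named no later than the halt. Given $S^*$ and the original run, it contains $J$ with probability at least $\zeta$. Hence, in the halted run,
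\begin{equation}\label{eq:named}
\PP(J\text{ is named})\ge\zeta/2 .
\end{equation}
Now fix $S$, so that $J$ is uniform outside $S$. Let $\PP_j$ be the law given $J=j$. Let $\PP_0$ be the law when $\x^*=\alpha\ind_S$ and the noise variance is $\nu^2+\alpha^2$. Put $v_0^2=\alpha^2/(\nu^2+\alpha^2)$. The hypotheses give $v_0\to0$.

\emph{One step.} Condition on the past states. Let $K$ be the union of $S$ and the support of the current query, if there is one. We claim that the method receives a fixed function of variables $\Theta$ and $(Z_l)_{l\notin K}$ with the following properties for $j\notin K$. The law of $\Theta$ is the same under $\PP_0$ and $\PP_j$. Given $\Theta$, the $Z_l$ are independent standard Gaussian vectors in $\mathbb R^p$, except that under $\PP_j$
\[
Z_j\sim\mathcal N\big(\vartheta,(1-v_0^2)I_p\big),\qquad\|\vartheta\|\le v\chi+v_0|g| .
\]
Here $\vartheta$ is a function of $\Theta$, the variable $\chi$ is distributed as in Lemma \ref{lem:rep}, and $g$ is an independent standard Gaussian. The number $v\le v_0$ satisfies $(1+\zeta)bv^2\le2\beta'\ell$ for large $n$.

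For a method that sees the raw mini-batch, let $\Theta$ consist of the labels and the feature columns in $S$. Let $Z_l$ be the $l$-th column, so $p=b$. Gaussian conditioning gives the claim with $\vartheta_i=\alpha(y_i-\alpha\langle\av_i,\ind_S\rangle)/(\nu^2+\alpha^2)$ and $v=v_0$. We have $bv^2\le(1+\eps^2/\nu^2)b/((1-\zeta)^3k_\eps)$. This is small enough if $\eps/\nu\to0$ or $\beta=0$.

For a first-order method, use Lemma \ref{lem:rep} with $\Theta=(\chi,\w_K)$, $Z_l=\xi_l$ and $p=1$. The values of $\rho$ and $\vv_K$ are the same under $\PP_0$ and $\PP_j$. Put $v=\alpha/\rho$. Under $\PP_j$,
\[
\operatorname{Var}(w_j\mid\w_K)=1-\frac{v^2}{1-\|\vv_K\|^2}=1-v_0^2 .
\]
Also $\vartheta=v\chi+\E_j[w_j\mid\w_K]$, and the last term is a centered Gaussian of variance $v_0^2-v^2$. The run has not halted, so $\rho^2\ge(1-\zeta)k\alpha^2+\nu^2\ge\eps^2+\nu^2$. Hence $bv^2\le b/((1-\zeta)^3k_\eps)$, and the claim holds.

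Let $\Lambda_j$ be the likelihood ratio and $q=1/\sqrt{\beta'}$. A Gaussian integral gives
\[
\E_0[\Lambda_j^q\mid\Theta]=\big[(1-v_0^2)^{q-1}(1+(q-1)v_0^2)\big]^{-p/2}\exp\Big(\frac{q(q-1)\|\vartheta\|^2}{2(1+(q-1)v_0^2)}\Big).
\]
The first factor is $e^{O(pv_0^4)}=e^{o(\ell)}$. Use $\|\vartheta\|^2\le(1+\zeta)v^2\chi^2+(1+1/\zeta)v_0^2g^2$ and the chi-square moment generating function. Since $v\le v_0\to0$, we get
\[
\E_0\Lambda_j^q\le e^{q(q-1)\beta'\ell+o(\ell)}.
\]
Take $B=e^{(2\sqrt{\beta'}-\beta')\ell}$. Then $BM/n$ and $\PP_j(\Lambda_j>B)\le B^{1-q}\E_0\Lambda_j^q$ are both at most $e^{-(1-\sqrt{\beta'})^2\ell+o(\ell)}$. Apply Lemma \ref{lem:info} to the next state, and set $\mathfrak h_j=0$ for $j\in K$ and after the halt. Uniformly over $S$ and the past,
\[
\frac1{n-k+1}\sum_{j\notin S}\mathfrak h_j\le\Delta:=e^{-(1-\sqrt{\beta'})^2\ell+o(\ell)} .
\]
We may assume $\Delta\ge M/n$.

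\emph{All steps.} Suppose that $T\Delta\to0$ along a subsequence, and put $\omega=\sqrt{(T+1)\Delta}$. Let $A_j$ be the sum of the $\mathfrak h_j$ along the run. By Markov's inequality, $\PP_0(A_j>\omega)\le\omega$ on average over $j$.

Define a law $\PP_j'$ on runs as follows. It uses the transitions of $\PP_j$ until $j$ is named or the running sum of the $\mathfrak h_j$, including the current step, exceeds $\omega$. From then on it uses the transitions of $\PP_0$. This switch is determined by the past states. Along every path, the conditional squared Hellinger distances between $\PP_j'$ and $\PP_0$ add up to at most $\omega$. By backward induction on the steps, the Hellinger affinity of the two laws is at least $1-\omega/2$. So their total variation distance is at most $\sqrt\omega$.

The switch has the same probability under $\PP_j$ and $\PP_j'$. Therefore
\[
\PP_j(j\text{ is named})\le\PP_0(j\text{ is named})+\PP_0(A_j>\omega)+\sqrt\omega .
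\]
At most $TM+2k/\zeta^2=o(n)$ coordinates are named. So the average of the right side over $j$ tends to zero, contradicting (\ref{eq:named}). Letting $\beta'\downarrow\beta$, we obtain $T\ge(n/k)^{(1-\sqrt\beta)^2-o(1)}$.

\emph{Counting samples.} If $b\ge k_\eps$, then $b\ge b^*/(2\ell)$ and the theorem follows. If $b<k_\eps$, merge each group of $\lceil k_\eps/b\rceil$ consecutive steps into one. This gives an $M$-bit method with mini-batch size in $[k_\eps,2k_\eps]$, for which $\beta=0$. It needs $(n/k)^{1-o(1)}$ steps, so $bT\ge b^*(n/k)^{1-o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The step-size $\gamma=L^{-8}\min\{1,b/(2k_\eps)\}$ is admissible for large $n$, and $\log(n/k)\ge\eta L$. Hence $e^\Gamma=(n/k)^{(1-\sqrt\beta)_+^2+o(1)}$ and $b/\gamma=b^*n^{o(1)}$. If $\beta>0$, then $1/\gamma=n^{o(1)}$. If $\beta=0$, then $1/\gamma\le n/k$. In both cases $1/\gamma\le e^\Gamma n^{o(1)}$, and Theorem \ref{thm:upper} gives the sample bound.

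Now let $\eps/\nu$ be bounded. Round each entry of each iterate to a multiple of $n^{-C'}\nu$, for a large constant $C'$. On the event used in the proof of Theorem \ref{thm:upper}, the exact iterates have norm at most $n^9\nu$. So the rounded ones take $O(k\log n)$ bits; the rounded method stops if this range is exceeded.

Outside an event of probability $n^{-10}$ per step, $n^{-30}\le\chi^2/b\le n$. Given such a $\chi$, the vector $\uu$ is Gaussian with mean $\x+\gamma\chi^2\e/b$ and covariance
\[
(\gamma\chi/b)^2(\rho^2I-\e\e^\top)\succeq n^{-50}\nu^2I .
\]
Rounding $\x$ changes the mean by at most $n^{C-C'}\nu$ and the covariance by at most $n^{C-C'}\nu^2$. For large $C'$, it therefore changes this conditional law by at most $n^{-10}$ in total variation. So the exact and rounded runs can be coupled to produce the same vectors $\uu^t$ for $T\le n^4$ steps, with probability $1-o(1)$. The last scale in the proof of Theorem \ref{thm:upper} ends with error at most $(1-1/(2L))\eps$, which absorbs the final rounding. The optimality statements now follow from Theorem \ref{thm:lower}.
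\end{proof}

\end{document}
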